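# WHAT THE REGRET GRADIENT NEEDS FROM SENSITIVITY ANALYSIS: A PROOF VIA ONE SLOPE INEQUALITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In Decision-Focused Learning (DFL), a model is updated by differentiating the cost of the decision it recommends. For predictive distributions, a recent theorem expresses this gradient through a field residual and a solution sensitivity matrix. Its proof, like that of its point-prediction predecessor, rests on the implicit function theorem and on persistence of the active constraints. We prove the full theorem without either. We write down the linear prediction of the perturbed decision and show that, at a small distance from it, the objective slopes upward in every feasible direction. Convexity then confines all minimizers to a small ball, so one inequality gives the existence of the decision, its differentiability, and its derivative. The proof invokes no sensitivity or fixed-point theorem and does not use linear independence of the constraints.

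## 1 INTRODUCTION

Decision-Focused Learning (DFL) judges a prediction by the cost of acting on it (Donti et al., 2017), so training requires the derivative of a cost through an argmin. For point predictions, Lee et al. (2026) write this derivative as a sensitivity matrix applied to the prediction error. The main theorem of Anonymous (2026, Theorem 2) extends the formula to predictive distributions, with the residual of an *optimality field* in place of the prediction error.

Both formulas follow from the chain rule once the decision is known to be differentiable with the expected derivative. That fact is the whole difficulty, and both papers obtain it from classical sensitivity analysis. One applies the implicit function theorem to the Karush–Kuhn–Tucker (KKT) equations, checks that the resulting branch of decisions and multipliers keeps its active set, and solves the differentiated system. This constructs a smooth primal–dual branch on a neighborhood, although the theorem concerns one derivative of the decision at one point.

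We show that the construction can be skipped. The statement already says where the perturbed decision should be, and convexity lets us verify that location directly. A feasible move away from it either leaves an active constraint, which a positive multiplier penalizes, or stays on the active face, which positive curvature penalizes. The two effects add in a single lower bound on the slope.

This note makes three contributions.

1. **A direct proof of decision sensitivity.** One slope inequality locates every perturbed minimizer to first order (Proposition 1).
2. **The full regret-gradient theorem.** The sample and population identities follow by the chain rule (Theorem 2). Appendices A.1 and A.2 contain the entire proof.
3. **The role of each assumption.** The proof needs neither independent constraints nor unique perturbed solutions. We also record that the theorem's interchange hypothesis follows from convexity, and that its tacit joint smoothness assumption cannot be omitted.

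## 2 RELATED WORK

**Differentiating Through Optimization.** The implicit-function approach goes back to Fiacco (1976) and underlies optimization layers (Amos & Kolter, 2017; Barratt, 2018). The closest earlier proofs are those of Lee et al. (2026) and Anonymous (2026), and a compact recent version of the sensitivity argument appears in Khoramian (2026, Proposition 7.5). Reductions to equality-constrained problems simplify the computation of the derivative while building on the same classical theory (Magoon et al., 2025; Yang et al., 2026). The theorem proved here is due to Anonymous (2026), and we retain its closing step, in which stationarity turns a cost gradient into a residual. We replace the sensitivity argument that precedes that step.

**Convexity and Nearness of Minimizers.** Locating a convex function's minimizers by inspecting a sphere around a candidate is an established device. We take it from Hjort & Pollard (1993, Lemma 2), who compare function values to linearize unconstrained estimators. The condition that a vector field point outward on a sphere is also classical (Ortega & Rheinboldt, 1970), and adding a constraint norm to a quadratic form is familiar from penalty methods. Brunel (2025) studies constrained estimation under convexity. Differentiability results for possibly nonunique solutions are available in broader frameworks (Qiu & Magnanti, 1989; King & Rockafellar, 1992), so we claim no new sensitivity formula. Our contribution is the short proof, which handles the constraints within the same estimate as the curvature.

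## 3 SENSITIVITY OF THE INDUCED DECISION

### 3.1 PROBLEM SETTING

We use the setting of Anonymous (2026). Decisions lie in the polyhedron $\mathcal Z=\{z\in\mathbb R^d: Az=b,\ Gz\le h\}$. The cost of $z$ under outcome $y$ is $f(y,z)=r(z)+\phi(y,z)$, with $r$ and $\phi(y,\cdot)$ convex. Put $\psi=\nabla_z\phi$ where it exists. A distribution $Q$ has objective and optimality field

$$F_Q(z)=\mathbb E_Q[f(Y,z)],\qquad \Phi_Q(z)=\mathbb E_Q[\psi(Y,z)].$$

For a model $Q_\theta$, write $F_\theta=F_{Q_\theta}$, so that $\nabla F_\theta=\nabla r+\Phi_{Q_\theta}$. Let $z_\theta^*$ be any minimizer of $F_\theta$ over $\mathcal Z$. The regret under the true law $P$ is $R_P(Q_\theta)=F_P(z_\theta^*)-\min_{\mathcal Z}F_P$.

Fix $\theta$ and set $\bar z=z_\theta^*$. Let $\mathcal I$ index the inequalities active at $\bar z$, let $C$ stack $A$ and $G_{\mathcal I}$, and let the columns of $U$ be an orthonormal basis of $\ker C$. We use three regularity conditions.

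- **(R1) Strict complementarity.** $\nabla F_\theta(\bar z)=-C^\top\eta$ for some $\eta$ with $\eta_i>0$ for all $i\in\mathcal I$.
- **(R2) Reduced curvature.** $F_\theta$ is $C^2$ near $\bar z$, and $H=\nabla^2F_\theta(\bar z)$ satisfies $U^\top HU\succ0$.
- **(R3) Differentiable model.** The map $(\theta',z)\mapsto\nabla F_{\theta'}(z)$ is defined near $(\theta,\bar z)$ and differentiable at that point.

With $J=\partial_\theta\Phi_{Q_\theta}(\bar z)$ denoting the field Jacobian at the fixed decision $\bar z$, these conditions give

$$\nabla F_{\theta+\delta}(\bar z+u)=-C^\top\eta+Hu+J\delta+o(\|u\|+\|\delta\|).\tag{1}$$

Anonymous (2026) states (R1) and (R2), together with linear independence of the rows of $C$ (LICQ), which we do not need. Condition (R3) is tacit there. It is weaker than the joint continuous differentiability required by that paper's appeal to the implicit function theorem. Appendix B shows that the theorem is false under separate differentiability in $\theta$ and $z$ alone.

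### 3.2 LOCATING THE PERTURBED DECISION

The sensitivity matrix is the symmetric matrix

$$S=U(U^\top HU)^{-1}U^\top,$$

with $S=0$ when $\ker C=\{0\}$. It predicts that a parameter change $\delta$ moves the decision to $w=\bar z-SJ\delta$.

**Proposition 1 (Location of all minimizers).** *Assume (R1)–(R3) and let $\varepsilon>0$. For all sufficiently small $\delta\ne0$, the function $F_{\theta+\delta}$ attains its minimum on $\mathcal Z$, and every minimizer lies within $\varepsilon\|\delta\|$ of $\bar z-SJ\delta$. Consequently, for any choice of minimizers,*

$$z^*_{\theta+\delta}=\bar z-SJ\delta+o(\|\delta\|).$$

The idea is to walk a distance $\rho=\varepsilon\|\delta\|$ from $w$ in a feasible unit direction $v$. Up to an error $o(\|\delta\|)$, the slope there is at least

$$\rho\,\big(\|Cv\|_1+v^\top Hv\big).$$

The first term comes from the multipliers and the second from curvature, and they cannot vanish together. The slope is therefore positive, and by convexity no point farther along the ray is optimal. Appendix A.1 carries this out.

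## 4 THE REGRET GRADIENT

### 4.1 THE FIELD REPRESENTATION

Following Anonymous (2026), define the residual and the surrogate loss

$$e_{\theta'}(y,z)=\Phi_{Q_{\theta'}}(z)-\psi(y,z),\qquad \ell_{\rm reg}(\theta';y)=\tfrac12\,e_{\theta'}(y,\bar z)^\top S\,e_{\theta'}(y,\bar z),$$

where $\bar z$ and $S$ do not vary with $\theta'$.

**Theorem 2 (Field representation; Anonymous, 2026).** *Assume (R1)–(R3). Whenever $\phi(y,\cdot)$ is differentiable at $\bar z$,*

$$\nabla_\theta f(y,z_\theta^*)=J^\top S\,e_\theta(y,\bar z)=\nabla_\theta\ell_{\rm reg}(\theta;y).\tag{2}$$

*When, in addition, $\Phi_P(\bar z)$ is defined and $\nabla_\theta$ may be passed through $\mathbb E_P$,*

$$\mathbb E_P[\nabla_\theta\ell_{\rm reg}(\theta;Y)]=\nabla_\theta R_P(Q_\theta)=J^\top S\,\big[\Phi_{Q_\theta}(\bar z)-\Phi_P(\bar z)\big].\tag{3}$$

Proposition 1 and the chain rule give the gradient $-J^\top S\nabla_zf(y,\bar z)$. Adding $J^\top S\nabla F_\theta(\bar z)$, which is zero, produces the residual. The details are in Appendix A.2.

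### 4.2 PASSING TO THE POPULATION

The interchange assumed for Eq. 3 holds whenever the true objective is finite near the decision. This is a standard property of convex integrands (see Bertsekas, 1973), and the proof of Theorem 2 does not depend on it.

**Proposition 3 (Interchange from convexity).** *Assume (R1)–(R3). Suppose $f(Y,z)$ is $P$-integrable for every $z$ near $\bar z$, and $\phi(Y,\cdot)$ is almost surely differentiable at $\bar z$. Then both additional hypotheses for Eq. 3 hold.*

Convexity bounds the cost increments near $\bar z$ in terms of finitely many cost values, which gives a dominating function. See Appendix A.3.

## 5 COMPARISON WITH THE IMPLICIT-FUNCTION PROOF

The most economical form of the classical argument that we know avoids the KKT matrix by applying the implicit function theorem to $U^\top\nabla F_{\theta+\delta}(\bar z+Ua)=0$. Table 1 compares our proof with that version.

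**Table 1:** Steps needed to differentiate the decision.

| Step | Reduced implicit-function proof | This proof |
|---|---|---|
| Construct a stationary branch on the active face | Implicit function theorem | Not needed |
| Show that the branch is optimal | Check feasibility, recover multipliers along the branch, check their signs, use KKT sufficiency | Not needed; signs are checked only for explicit affine functions |
| Exclude other minimizers | Separate uniqueness argument | Slope inequality |
| Prove differentiability | Implicit function theorem | Same inequality |
| Identify the derivative | Differentiate the equation and solve | Same inequality |

The classical proof is brief on the page because it delegates existence and differentiability to the implicit function theorem. Appendix A.1 delegates neither. Beyond linear algebra, it uses only the gradient inequality for convex functions and the attainment of minima on compact sets.

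The classical route does yield more, including a smooth branch of multipliers, and it extends to local solutions of nonconvex problems with curved constraints. Theorem 2 requires none of this.

## 6 CONCLUSION

The field representation of the regret gradient rests on a first-order statement about the induced decision. For a convex objective on a polyhedron, that statement follows from one slope estimate around the predicted decision. Strict complementarity controls directions that leave the active face, reduced curvature controls directions within it, and convexity extends the local estimate to all feasible points.

## AI USE STATEMENT

This note, including its proofs, was written by an AI system.

## A PROOFS

### A.1 PROOF OF PROPOSITION 1

*Proof.* The definition of $S$ gives $CS=0$ and $U^\top(I-HS)=0$. The columns of $I-HS$ thus lie in $(\ker C)^\perp=\operatorname{range}C^\top$, so $(I-HS)J=-C^\top M$ for some matrix $M$. Moreover, $H\succeq0$ by convexity and $H$ is positive definite on $\ker C$, so

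$$c=\min_{\|v\|=1}\big(\|Cv\|_1+v^\top Hv\big)>0.$$

Put $w=\bar z-SJ\delta$ and $\rho=\varepsilon\|\delta\|$. For small $\delta$ we have $w\in\mathcal Z$, because $Cw=C\bar z$ and the remaining constraints are slack at $\bar z$. For small $\delta$, (R1) also gives $(\eta+M\delta)_i\ge\rho$ for all $i\in\mathcal I$.

Consider any $z=w+sv\in\mathcal Z$ with $\|v\|=1$ and $s>\rho$. The constraints in $C$ are tight at $w$, so $Av=0$ and $G_{\mathcal I}v\le0$. Eq. 1 with $u=-SJ\delta+\rho v$ yields

$$
\begin{aligned}
v^\top\nabla F_{\theta+\delta}(w+\rho v)
&=-(\eta+M\delta)^\top Cv+\rho\,v^\top Hv+o(\|\delta\|)\\
&\ge\rho\,\big(\|Cv\|_1+v^\top Hv\big)+o(\|\delta\|)\\
&\ge c\,\varepsilon\|\delta\|+o(\|\delta\|).
\end{aligned}
$$

The remainder is uniform in $v$, since $\|u\|\le(\|SJ\|+\varepsilon)\|\delta\|$. For small $\delta\neq0$ the slope is therefore positive for all such $z$ at once, and convexity gives

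$$F_{\theta+\delta}(z)\ge F_{\theta+\delta}(w+\rho v)+(s-\rho)\,v^\top\nabla F_{\theta+\delta}(w+\rho v)>F_{\theta+\delta}(w+\rho v).$$

The point $w+\rho v$ is feasible because it lies between $w$ and $z$. Hence every feasible point outside the compact set $B=\{x\in\mathcal Z:\|x-w\|\le\rho\}$ is strictly worse than some point of $B$. The continuous function $F_{\theta+\delta}$ attains its minimum on $B$, that minimum is global, and all minimizers lie in $B$. □

### A.2 PROOF OF THEOREM 2

*Proof.* Since $S$ is symmetric and $CS=0$, (R1) gives $S\nabla F_\theta(\bar z)=-SC^\top\eta=0$. By Proposition 1 and the chain rule,

$$\nabla_\theta f(y,z_\theta^*)=-J^\top S\,\nabla_zf(y,\bar z)=J^\top S\,\big[\nabla F_\theta(\bar z)-\nabla_zf(y,\bar z)\big]=J^\top S\,e_\theta(y,\bar z),$$

where $\nabla r(\bar z)$ cancels in the last step. The map $\theta'\mapsto e_{\theta'}(y,\bar z)$ has Jacobian $J$ at $\theta$, so the last expression is also $\nabla_\theta\ell_{\rm reg}(\theta;y)$. This proves Eq. 2.

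Now take expectations in Eq. 2. The mean residual is $\Phi_{Q_\theta}(\bar z)-\Phi_P(\bar z)$. The regret differs from $\mathbb E_P[f(Y,z_\theta^*)]$ by a constant, so the assumed interchange gives Eq. 3. □

### A.3 PROOF OF PROPOSITION 3

*Proof.* Let $a_1,\dots,a_d$ be the standard basis, and choose $t>0$ small enough that

$$L(y)=t^{-1}\max_{i,\pm}\,|f(y,\bar z\pm ta_i)-f(y,\bar z)|$$

is $P$-integrable. If $\|u\|_1\le t$, then $\bar z+u$ is a convex combination of the points $\bar z+t\operatorname{sign}(u_i)a_i$, with weights $|u_i|/t$, and of $\bar z$. Applying convexity to $u$ and to $-u$,

$$-L(y)\|u\|_1\le f(y,\bar z)-f(y,\bar z-u)\le f(y,\bar z+u)-f(y,\bar z)\le L(y)\|u\|_1.$$

In particular $\nabla_zf(Y,\bar z)$ is integrable, so $\Phi_P(\bar z)$ is defined. Proposition 1 gives a constant $K$ with $\|z^*_{\theta+\delta}-\bar z\|_1\le K\|\delta\|$ for small $\delta$. The quotient

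$$\frac{\big|f(Y,z^*_{\theta+\delta})-f(Y,\bar z)-\delta^\top\nabla_\theta f(Y,z_\theta^*)\big|}{\|\delta\|}$$

is then at most $2KL(Y)$, and it tends to zero almost surely by Eq. 2. Dominated convergence gives the interchange. □

## B EXAMPLES ON THE REGULARITY CONDITIONS

In both examples $\mathcal Z=\mathbb R$, $r=0$, $Q_\theta$ is the point mass at $\theta\in\mathbb R$, and the base parameter is $\theta=0$.

**Separate differentiability is insufficient.** Let $\phi(y,z)=4z^2-5y^2\arctan(z/y)$ for $y\ne0$, and $\phi(0,z)=4z^2$. Then

$$\Phi_{Q_\theta}(z)=8z-\frac{5\theta^3}{\theta^2+z^2},\qquad \Phi_{Q_0}(0)=0.$$

This field is smooth in each variable separately, and its $z$-derivative is at least $3$. Thus every $F_\theta$ is smooth and strongly convex, and (R1), (R2) and LICQ hold. The minimizer is $z_\theta^*=\theta/2$. Since $\psi(1,0)=-5$, the derivative of $f(1,z_\theta^*)$ at zero is $-5/2$. However, $J=-5$, $S=1/8$ and $e_0(1,0)=5$, so Eq. 2 would give $-25/8$. Any correct version of the theorem therefore needs a joint condition such as (R3).

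**A unique solution branch is unnecessary.** Let $\phi(y,z)=\frac12\big(\max\{|z-y|-y^2,\,0\}\big)^2$, which is convex and differentiable in $z$. Then $F_0(z)=z^2/2$ and $|\nabla F_\theta(z)-(z-\theta)|\le\theta^2$, so (R1)–(R3) hold with $S=1$ and $J=-1$. The minimizers form the interval $[\theta-\theta^2,\theta+\theta^2]$, so the classical implicit function theorem cannot apply. Every selection nevertheless has derivative $-SJ=1$ at zero, as Proposition 1 asserts.
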